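\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,etoolbox}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\AtEndEnvironment{remark}{\null\hfill$\Diamond$}
\AtEndEnvironment{assumption}{\null\hfill$\Diamond$}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\mA}{\mathcal A}
\newcommand{\mD}{\mathcal D}
\newcommand{\mE}{\mathcal E}
\newcommand{\mH}{\mathcal H}
\newcommand{\mK}{\mathcal K}
\newcommand{\mL}{\mathcal L}
\newcommand{\mM}{\mathcal M}
\newcommand{\mN}{\mathcal N}
\newcommand{\mS}{\mathcal S}
\newcommand{\mX}{\mathcal X}
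\newcommand{\dd}{\mathrm d}
\DeclareMathOperator{\tr}{tr}

\title{Gaussian Measures Conditioned on Elliptic PDEs:\\ Point Defects, Inconsistency, and a Sharp Smoothness Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Bayesian PDE solver conditions a Gaussian prior on the equation at finitely many points. Chen, Hosseini, Owhadi and Stuart conjectured that the resulting measure is nearly Gaussian around its mode once the points are dense. We show that it need not converge to the solution at all, and we find the exact smoothness that guarantees convergence. For a Mat\'ern prior of regularity $\nu>2$ and quasi-uniform points on the $d$-dimensional torus, the conditional measure is consistent for every uniformly elliptic equation with a solution in the Cameron--Martin space if and only if $\nu\ge 1+d/2$. Below this threshold there is a smooth Bellman equation, with a unique smooth solution, for which the conditional measure overestimates the spatial mean by a fixed amount with probability tending to one. Relaxing the constraints does not help. With non-uniform points, inconsistency occurs for every $\nu$. The mode and the Gauss--Newton approximation converge in all these cases. The positive results rest on a maximum principle for collocation at arbitrary points.
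\end{abstract}

\section{Introduction}\label{sec:intro}

We study a Gaussian measure conditioned on a nonlinear PDE as the points at which the PDE is imposed become dense. Let $\T=\R^d/\Z^d$ with $d\ge2$, and let
\begin{equation}\label{pde}
F(x,u,\nabla u,D^2u)=f(x),\qquad x\in\T,
\end{equation}
be a uniformly elliptic equation with a unique solution $u^\dagger$. Fix $\nu>2$ and put $s=\nu+d/2$. Let $\mu=N(0,\mK)$ be a Gaussian measure on $\mX=C^2(\T)$ whose Cameron--Martin space $\mH$ is $H^s(\T)$ with an equivalent norm. The main example is the Mat\'ern prior $\mK=(I-\Delta)^{-s}$, whose samples are in $C^2$ exactly when $\nu>2$. Given $X=\{x_1,\dots,x_n\}\subset\T$, define
\[
\phi_j(u)=(u,\nabla u,D^2u)(x_j),\qquad r_j(u)=F(x_j,\phi_j(u))-f(x_j),\qquad r=(r_1,\dots,r_n).
\]
Following \cite{CHOS}, we call
\begin{equation}\label{post}
\mu_\beta(\dd u)\propto\exp\Big(-\frac{|r(u)|^2}{2\beta^2}\Big)\mu(\dd u),\qquad 0<\beta\le1,
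\end{equation}
the \emph{posterior}, and its limit $\mu_0=\mu(\dd u\mid r(u)=0)$ the \emph{conditional}. A \emph{mode} $u_\beta$ minimizes $\|u\|_\mH^2+\beta^{-2}|r(u)|^2$. For $\beta=0$ it minimizes $\|u\|_\mH$ subject to $r(u)=0$.

The mode is the numerical solution computed in \cite{CHOS21}, and $\mu_\beta$ is meant to describe its error. Sampling $\mu_\beta$ is expensive, so \cite{CHOS} replaces it by a Laplace or Gauss--Newton approximation at $u_\beta$. The justification is a conjecture, supported by experiments on a semilinear equation: for dense $X$, the law of the observed functionals under $\mu_\beta$ should be close to a Gaussian centered at the mode \cite[Secs.~4.1 and 5]{CHOS}. This presupposes an answer to a more basic question. Does the exact Bayesian solver converge to the solution of a well-posed equation? Our contributions are as follows.

\begin{enumerate}
\item In general it does not. If $\nu<1+d/2$ and the points are quasi-uniform, there are a smooth Bellman equation, with smooth solution $u^\dagger$, and a number $\delta>0$ such that
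\[
\inf_{0\le\beta\le1}\ \mu_\beta\Big(\int_\T u\ \ge\ \int_\T u^\dagger+\delta\Big)\longrightarrow1 .
\]
With non-uniform points the conditional can fail for every $\nu$ and every $d\ge2$ (Theorem~\ref{thm:neg}). In particular the conjecture is false (Remark~\ref{rem:conj}).

\item The threshold is sharp. If $\nu\ge1+d/2$ and the points are quasi-uniform, then $\mu_\beta$ concentrates at $u^\dagger$ in the supremum norm, uniformly in $\beta$, for every equation satisfying Assumption~\ref{ass:F}. No convexity of $F$ is needed. For general points with fill distance $h$ and $n\lesssim h^{-\gamma}$, the threshold is $\nu=1+\gamma/2$ (Theorem~\ref{thm:pos} and Corollary~\ref{cor:sharp}).

\item We prove an estimate of Alexandrov--Bakelman--Pucci (ABP) type for collocation (Theorem~\ref{thm:abp}). It implies that the mode and the Gauss--Newton approximation converge for every $\nu>2$ and all points with $h\to0$ (Theorem~\ref{thm:mode}). The approximation can therefore be consistent when the measure it approximates is not; see Table~\ref{tab}.
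\end{enumerate}

\begin{table}[htp]
\centering
\begin{tabular}{lcc}
\toprule
 & $\nu\ge1+\gamma/2$ & $2<\nu<1+\gamma/2$\\
\midrule
Mode & converges & converges\\
Gauss--Newton approximation & consistent & consistent\\
Exact conditional & consistent & can be inconsistent\\
\bottomrule
\end{tabular}
\caption{Behavior as $h\to0$ with $n\lesssim h^{-\gamma}$, for $d\ge3$. Quasi-uniform points have $\gamma=d$. The table also holds for $d=2$, except that the endpoint $\nu=1+\gamma/2$ is left open.}
\label{tab}
\end{table}

\subsection{Motivating Example}\label{ssec:ex}

Let $K\ge8d$. Let $\tau:\R\to\R$ be smooth and convex, with $\tau(t)=t$ for $t\le1$ and $\tau'(t)=K$ for $t\ge2$. For a symmetric matrix $M$ put
\[
P(M)=\tr\tau(M),\qquad J(M)=\tr\tau'(M)=\frac{\dd}{\dd\lambda}P(M+\lambda I)\Big|_{\lambda=0}.
\]
The function $P$ is smooth and convex, and its gradient satisfies $I\le\tau'(M)\le KI$. It is a smoothed Pucci maximal operator. For smooth $c>0$,
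\begin{equation}\label{bellman}
c(x)u-P(D^2u)=f(x)
\end{equation}
is the Bellman equation of a discounted control problem in which the controller selects a diffusion matrix between $I$ and $KI$.

A heuristic count explains the threshold. At each of $n\approx h^{-d}$ points, a sample from $\mu$ has a nearly free local parameter that moves $D^2u(x_j)$ in the direction $I$. The residual responds at the rate $J(D^2u(x_j))$. The weight that $\mu_0$ gives to the vicinity of a function $v$ therefore contains the factor $\prod_jJ(D^2v(x_j))^{-1}$, and the ratio of two such factors can be exponential in $n$.

Now \eqref{bellman} can also have bounded solutions with a \emph{point defect}, a cusp of the form $-|x|^\alpha$ with
\begin{equation}\label{alpha}
\alpha=1-(d-1)/K .
\end{equation}
The equation fails only at the tip of the cusp. Rounding off the tip between the collocation points costs about $h^{-2(\nu-\alpha)}$ in squared Cameron--Martin norm. If $2(\nu-\alpha)<d$, this cost is $o(n)$, and the defective solution can outweigh the true one. Letting $K\to\infty$ gives the condition $\nu<1+d/2$.

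\subsection{Literature Review}

\subsubsection{Bayesian PDE Solvers}
Conditioning on a differential equation was formalized by disintegration in \cite{COSG}. For linear equations the conditional is Gaussian, and its contraction is studied in \cite{COSG16}. For nonlinear equations, convergence of the mode is proved in \cite{CHOS21}, with rates in \cite{Batlle} under stability assumptions in Sobolev spaces. The paper \cite{CHOS} treats the limit $\beta\to0$ for fixed $X$.

The closest work on dense collocation is by Gaudlitz and Wang \cite{GW}. For noisy evaluations at random points and truncated Gaussian series priors, they prove contraction, Bernstein--von Mises theorems and validity of the Laplace approximation. They assume that the $L^2$ norm of the residual controls the error globally. This holds for several equations with linear principal part, but it can fail for \eqref{bellman}; see Remark~\ref{rem:more}. Neural network priors are treated in \cite{ZL}.

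\subsubsection{Inconsistency and Jacobian Factors}
Inconsistency of nonparametric Bayes procedures is classical \cite{DF}. For fixed $X$, Da Costa, Pf\"ortner and Cockayne \cite{DPC} observed that a Jacobian factor separates the mode $u_0$ from the mode of the disintegration. Determinant factors also affect the inference of unknown physical parameters from residuals \cite{CO,OP}. In our setting no parameter is unknown, the data are exact, and the equation determines $u^\dagger$. A Jacobian factor alone cannot then cause inconsistency, as Theorem~\ref{thm:pos} shows. The additional ingredient is the point defect. Such singular solutions are well known for Pucci operators \cite{Pucci,ASS}. Our positive result follows the usual pattern of combining a lower bound on the evidence with Gaussian concentration \cite{vdVvZ}.

\subsubsection{Discrete Maximum Principles}
Discrete ABP estimates are known for monotone difference and finite element schemes \cite{KT,NZ,SZ}. Kernel collocation is not monotone. It is usually analyzed through sampling inequalities for a smooth residual \cite{NWW,Batlle}; see \cite{Nakano} for kernel schemes for parabolic Bellman equations. Theorem~\ref{thm:abp} requires no regularity of the coefficients. Its proof borrows Krylov's device of mollifying a solution of a convex equation \cite{Krylov}.

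\subsection{Notation and Preliminaries}\label{ssec:not}

We write $|\cdot|$ for the Euclidean and Frobenius norms and for distance on $\T$. Open balls are $B(x,a)$, and $A:M=\tr(AM)$. For $\Lambda\ge1$, let $\mA$ be the convex set of constant-coefficient operators
\[
\mL w=cw+b\cdot\nabla w-A:D^2w,\qquad \Lambda^{-1}\le c\le\Lambda,\quad |b|\le\Lambda,\quad I\le A\le\Lambda I,
\]
and put $\mM(M)=\max\{A:M\mid I\le A\le\Lambda I\}$.

\begin{assumption}\label{ass:F}
For each $x$, the function $F(x,z_0,z_1,M)$ is $C^1$ in $(z_0,z_1,M)$. For some $\Lambda$, the coefficients $(c,b,A)=(\partial_{z_0}F,\partial_{z_1}F,-\partial_MF)$ satisfy the above bounds everywhere. Equation \eqref{pde} has a solution $u^\dagger\in\mH$.
\end{assumption}

The maximum principle makes $u^\dagger$ unique in $C^2$. By the mean value theorem, for every $u\in\mX$,
\begin{equation}\label{mvt}
r_j(u)=\mL_j(u-u^\dagger)(x_j)\quad\text{for some }\mL_j\in\mA .
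\end{equation}
The fill distance and separation of $X$ are $h=\max_x\min_j|x-x_j|$ and $q=\frac12\min_{i\ne j}|x_i-x_j|$. We have $q\le h$, and we assume $h\le1/4$. A sequence of sets with $h\to0$ is \emph{quasi-uniform} if $h/q$ is bounded. Such a sequence satisfies the next assumption with $\gamma=d$.

\begin{assumption}\label{ass:X}
The sets $X$ form a sequence with $h\to0$, $n\le C_0h^{-\gamma}$ and $q\ge h^{C_0}$, for constants $\gamma\ge d$ and $C_0$.
\end{assumption}

Measures on $\mX$ are \emph{consistent} if the mass of $\{\|u-u^\dagger\|_\infty>\delta\}$ tends to zero for each $\delta>0$. The length scale resolved by the data is $\ell=\ell(\beta,h)$, defined by
\begin{equation}\label{ell}
\ell^{s-2}=h^{d/2}\max\{\beta,h^{\nu-2}\}.
\end{equation}
Thus $h\le\ell\le h^{d/(2s-4)}$ for $\beta\in[0,1]$, and $\ell=h$ if $\beta\le h^{\nu-2}$.

We use Anderson's inequality and Gaussian concentration \cite{Bog} in the following form. Let $w$ be a centered Gaussian in $\mX$ with covariance at most $\mK$, and let $\mN$ be a continuous seminorm on $\mX$ with $\mN\le\delta\|\cdot\|_\mH$ on $\mH$. Then
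\begin{equation}\label{borell}
\EE\,\mN(w)\le\EE_\mu\mN,\qquad \PP\big(\mN(w)>\EE_\mu\mN+\delta t\big)\le e^{-t^2/2}\quad(t\ge0).
\end{equation}
We also need two facts from elliptic theory. The first follows from Perron's method and the Evans--Krylov theorem \cite{CC,GT}. The second is the ABP estimate with exponent below $d$ \cite{FS,Esc,KS}.

\begin{proposition}\label{prop:pde}
(a) For smooth $g$ on $\T$, there is $\Psi\in C^2(\T)$ with
\begin{equation}\label{barrier}
\Lambda^{-1}\Psi-\Lambda|\nabla\Psi|-\mM(D^2\Psi)-\tfrac12|D^2\Psi|=g .
\end{equation}
(b) There is $p_0=p_0(d,\Lambda)<d$ such that the following holds for $p>p_0$. Let $B\subset\R^d$ be a ball, $U\in C^2(\overline B)$, and $g\ge0$ continuous. Suppose that at each point $cU+b\cdot\nabla U-A:D^2U\le g$ for some $c\ge0$, $|b|\le\Lambda$ and $\frac12I\le A\le2\Lambda I$. Then $\sup_BU\le\sup_{\partial B}U^++C\|g\|_{L^p(B)}$, where $C$ depends on $d,\Lambda,p$ and the radius of $B$.
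\end{proposition}

We fix $p=2$ if $d=2$, and $p\in(\max\{2,p_0\},d)$ if $d\ge3$. Then
\[
\epsilon_0:=d/p-1
\]
is zero for $d=2$ and positive for $d\ge3$.

\subsection{Outline}
Section~\ref{sec:meas} constructs $\mu_0$ and gives estimates that are uniform in $\beta$. Section~\ref{sec:pos} contains the maximum principle and the convergence results, and Section~\ref{sec:neg} the counterexample. Section~\ref{sec:conc} concludes. The construction of the defect and two approximation lemmas are in the appendices.

\section{Uniform Estimates for Posterior and Conditional Measures}\label{sec:meas}

In this section Assumption~\ref{ass:F} is in force, and constants $C$ depend only on $\mu$. Their independence of $\Lambda$ is essential in Section~\ref{sec:neg}. The only property of $q\le1/4$ that we use is that the balls $B(x_j,q)$ are disjoint.

\subsection{Local Decomposition of the Prior}

We first split off one independent degree of freedom near each point, in the spirit of finite range decompositions \cite{BGM}.

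\begin{lemma}\label{lem:split}
There is $\theta\in(0,1]$, depending only on $\mu$, with the following property. Let $a\le1/4$, and let the balls $B(y,a)$, $y\in Y$, be disjoint. Then there are smooth functions $\varphi_y$ supported in $B(y,a)$ such that
\[
\varphi_y(x)=\tfrac12\theta a^{\nu-2}|x-y|^2\quad\text{on }B(y,a/2),
\]
and $\mu$ is the law of $w+S\zeta$, where $S\zeta=\sum_y\zeta_y\varphi_y$. Here $\zeta\sim N(0,I)$, and $w$ is an independent centered Gaussian with covariance between $\mK/2$ and $\mK$. Moreover $\|S\zeta\|_\mH\le|\zeta|$.
\end{lemma}

\begin{proof}
Fix $\varphi\in C_c^\infty(B(0,1))$ equal to $|x|^2/2$ on $B(0,1/2)$, and set $\varphi_y=\theta a^\nu\varphi((\cdot-y)/a)$. The supports are disjoint, so $\|S\zeta\|_{H^m}\le C\theta a^{s-m}|\zeta|$ for $m=0$ and $m=\lceil s\rceil$. Interpolation gives $\|S\zeta\|_\mH\le C\theta|\zeta|$. Choose $\theta$ so that $SS^*\le I/2$ on $\mH$. The operator $(I-SS^*)^{1/2}$ is a finite-rank perturbation of the identity, so it acts on $\xi\sim\mu$. Take $w=(I-SS^*)^{1/2}\xi$ and compare covariances.
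\end{proof}

Apply the lemma with $Y=X$ and $a=q$, and put
\[
\sigma=q^{\nu-2},\qquad\bar\beta=\max\{\beta,\sigma\}.
\]
Adding $S\zeta$ changes $\phi_j$ only by adding $\theta\sigma\zeta_jI$ to the Hessian. For fixed $w$ we therefore have
\begin{equation}\label{slope}
r_j(w+S\zeta)=\rho_j(\zeta_j),\qquad -\rho_j'=\theta\sigma\tr(-\partial_MF)\ge\theta\sigma .
\end{equation}
Each $\rho_j$ is a $C^1$ diffeomorphism of $\R$. This allows us to define the conditional at the prescribed data, and not only for almost all data.

\begin{proposition}\label{prop:limit}
The measure $\mu$ has a unique weakly continuous system of conditional measures with respect to $r$. If $\mu_0$ is its value at $r=0$, then $\mu_\beta\to\mu_0$ weakly as $\beta\to0$.
\end{proposition}

\begin{proof}
For $\Phi\in C_b(\mX)$ and $t\in\R^n$, write $\zeta_j(t)=\rho_j^{-1}(t_j)$ and
\[
m_\Phi(t)=(2\pi)^{-n/2}\,\EE\Big[\Phi(w+S\zeta(t))\,e^{-|\zeta(t)|^2/2}\prod_j|\rho_j'(\zeta_j(t))|^{-1}\Big].
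\]
A change of variables gives $\int\Phi(u)g(r(u))\,\mu(\dd u)=\int m_\Phi(t)g(t)\,\dd t$ for bounded measurable $g$. By \eqref{slope} and dominated convergence, $m_\Phi$ is bounded and continuous. Also $m_1>0$. Hence $m_\Phi/m_1$ defines a weakly continuous system of conditional measures, which is unique because $r$ has the positive density $m_1$. Taking $g(t)=e^{-|t|^2/2\beta^2}$ proves the convergence.
\end{proof}

Lower bounds for the $\mu_\beta$-measure of a closed set thus pass to $\beta=0$. From now on we prove such bounds only for $\beta>0$.

\subsection{Evidence and Localization}

For a Borel set $O\subset\mX$ define
\[
Z_\beta(O)=(\bar\beta/\beta)^n\int_Oe^{-|r(u)|^2/2\beta^2}\mu(\dd u),
\]
so that $\mu_\beta(O)=Z_\beta(O)/Z_\beta(\mX)$. We call $Z_\beta(\mX)$ the \emph{evidence}. The normalization is matched to the following consequence of \eqref{slope}:
\begin{equation}\label{onesite}
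\frac\sigma\beta\int_\R e^{-\rho_j(\zeta)^2/4\beta^2}\,\dd\zeta\le C .
\end{equation}

\begin{lemma}\label{lem:loc}
Let $N\ge1$ satisfy $Z_\beta(\mX)\ge e^{-N}$, and also $N\ge n$ if $\beta\le\sigma$. Let $\mN$ be a continuous seminorm on $\mX$ with $\mN\le\delta\|\cdot\|_\mH$. Then, with $\mu_\beta$-probability at least $1-e^{-N}$,
\[
|r(u)|\le C\beta\sqrt N\qquad\text{and}\qquad\mN(u)\le\EE_\mu\mN+C\delta\sqrt N .
\]
\end{lemma}

\begin{proof}
Let $O$ be the set where $|r|>\beta t$ or $\mN>\EE_\mu\mN+2\delta t$. If $\beta>\sigma$, then $Z_\beta(O)\le2e^{-t^2/2}$ by \eqref{borell}.

Let $\beta\le\sigma$. If $w+S\zeta\in O$, then $\mN(w)>\EE_\mu\mN+\delta t$, or $|\zeta|>t$, or $|r|>\beta t$. The first event has probability at most $e^{-t^2/2}$. On the other two, $e^{-|\zeta|^2/2-|r|^2/4\beta^2}\le e^{-t^2/4}$. Integrating first in $\zeta$ and using \eqref{onesite} gives $Z_\beta(O)\le2C^ne^{-t^2/4}$. In both cases take $t$ to be a large multiple of $\sqrt N$.
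\end{proof}

The lower bound on the evidence keeps track of the local slope in \eqref{slope}. Put
\[
J_j(u)=\max\big\{-\tr\partial_MF\big(x_j,u(x_j),\nabla u(x_j),D^2u(x_j)+\lambda I\big)\ \big|\ |\lambda|\le|r_j(u)|+\sigma\big\}\in[d,d\Lambda].
\]

\begin{lemma}\label{lem:evid}
Let $(\varsigma,D)$ be either $(t^{\nu-2},t^{-d})$ with $0<t\le1$, or $(\bar\beta,\,n\log(2/\bar\beta))$. There is a centered Gaussian $\xi$ in $\mX$, with $\EE|\phi_j(\xi)|^2\le C\varsigma^2$ for all $j$, such that for every $v\in\mH$
\begin{equation}\label{evid}
-\log Z_\beta(\mX)\le\|v\|_\mH^2+CD+C\bar\beta^{-2}\,\EE|r(v+\xi)|^2+\mathbf 1_{\beta\le\sigma}\sum_j\big(C+\EE\log J_j(v+\xi)\big).
\end{equation}
\end{lemma}

\begin{proof}
We first write $Z_\beta(\mX)=\EE e^{-V(w)}$. If $\beta>\sigma$, take $w\sim\mu$ and $V=|r|^2/2\beta^2$. If $\beta\le\sigma$, take $w$ from Lemma~\ref{lem:split} and
\[
e^{-V(w)}=\prod_j\frac{\sigma}{\beta\sqrt{2\pi}}\int_\R e^{-\rho_j(\zeta)^2/2\beta^2-\zeta^2/2}\,\dd\zeta .
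\]
The zero $\zeta^*$ of $\rho_j$ satisfies $|\zeta^*|\le|r_j(w)|/(\theta\sigma)$. On the interval $|\zeta-\zeta^*|\le\beta/(\sigma J_j(w))\le1$ we have $|\rho_j|\le\beta$. Restricting the integral to this interval gives
\[
V(w)\le\sum_j\big(C+\log J_j(w)+C\sigma^{-2}r_j(w)^2\big).
\]

Let $Q$ be a continuous nonnegative quadratic form on $\mX$. Let $\xi$ have density proportional to $e^{-Q/2}$ with respect to the law of $w$. It is a centered Gaussian whose squared Cameron--Martin norm is at least $\|\cdot\|_\mH^2+Q$. Its relative entropy with respect to $w$ is at most $-\log\EE e^{-Q(w)/2}\le-\log\EE_\mu e^{-Q/2}$. Shifting $\xi$ by $v$ adds at most $\|v\|_\mH^2$ to the relative entropy, since $w$ has covariance at least $\mK/2$. Jensen's inequality therefore gives
\[
-\log Z_\beta(\mX)\le\|v\|_\mH^2-\log\EE_\mu e^{-Q/2}+\EE V(v+\xi).
\]

For the first pair $(\varsigma,D)$ take $Q=t^{4-2s}\|\cdot\|_{H^2}^2$. Write $\langle k\rangle=1+|k|$. Since $2s-4>d$, Fourier expansion gives
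\begin{gather*}
-\log\EE_\mu e^{-Q/2}\le\sum_{k\in\Z^d}\log\big(1+C(t\langle k\rangle)^{4-2s}\big)\le Ct^{-d},\\
\EE|\phi_j(\xi)|^2\le C\sum_{k\in\Z^d}\big(\langle k\rangle^{2s-4}+t^{4-2s}\big)^{-1}\le Ct^{2\nu-4}.
\end{gather*}
For the second pair take $Q=\bar\beta^{-2}\sum_j|\phi_j|^2$. Each coordinate of $\phi_j(\xi)$ then has variance at most $\bar\beta^2$, and Hadamard's determinant inequality gives $-\log\EE_\mu e^{-Q/2}\le Cn\log(2/\bar\beta)$.
\end{proof}

\section{Convergence of Modes and Conditional Measures}\label{sec:pos}

We first prove a deterministic stability estimate. We then apply it to the modes and to typical samples from $\mu_\beta$.

\subsection{A Maximum Principle for Collocation}

For a ball $B$, let
\[
E(w,B)=\min_T\ \sup_B|D^2(w-T)|,
\]
where $T$ ranges over polynomials of degree at most $\lceil s\rceil$. At a maximum of a $C^2$ function $z$ we have $\mM(D^2z)\le0$. The next lemma moves this inequality to a nearby collocation point, with an error of high order.

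\begin{lemma}\label{lem:local}
There is $\eta=\eta(d,s,\Lambda)\in(0,1/2]$ with the following property. Let $B$ be the closed ball with center $x_0$ and radius $R$, and let $z\in C^2(B)$ attain its maximum at $x_0$. Let $Y\subset B$ come within distance $\eta R$ of every point of $B(x_0,R/2)$. Then for some $y\in Y$,
\begin{equation}\label{local}
\mM(D^2z(y))+\eta\sup_B|D^2z|\le\eta^{-1}E(z,B).
\end{equation}
\end{lemma}

\begin{proof}
By scaling take $x_0=0$ and $R=1$. Suppose the claim fails for $\eta=1/i$, with $z_i$ and $Y_i$, for every $i\ge2$. Then $D^2z_i\not\equiv0$, and we may assume $\sup_B|D^2z_i|=1$ and $z_i(0)=0$. Also $\nabla z_i(0)=0$. The failure of \eqref{local} gives $E(z_i,B)\le C/i$ and $\mM(D^2z_i)>-1/i$ on $Y_i$.

Hence a subsequence converges in $C^2(B)$ to a polynomial $T$ with $\sup_B|D^2T|=1$. It satisfies $T\le T(0)=0$ and $\mM(D^2T)\ge0$ on $B(0,1/2)$. Hopf's strong maximum principle \cite[Thm.~3.5]{GT}, which needs no continuity of the coefficients, shows that $T=0$ on $B(0,1/2)$. As $T$ is a polynomial, $T\equiv0$. This is a contradiction.
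\end{proof}

For small $R$, fix a maximal $R$-separated set $\{z_i\}\subset\T$ and put $B_i=B(z_i,2R)$. These balls have bounded overlap, and every closed ball of radius $R$ lies in one of them. Define a seminorm on $\mX$ by
\[
\mE_R(w)=\Big(R^d\sum_iE(w,B_i)^p\Big)^{1/p}.
\]

\begin{theorem}\label{thm:abp}
There are $C$ and $\ell_0>0$, depending only on $d,s,\Lambda$, such that the following holds. Let $h\le\ell\le\ell_0$ and $R=6\ell/\eta$. For any $w\in C^2(\T)$ and any $\mL_1,\dots,\mL_n\in\mA$,
\[
\|w\|_\infty\le C\,\mE_R(w)+C\ell^{d/p}(h/\ell)^{d/2}\Big(\sum_j|\mL_jw(x_j)|^2\Big)^{1/2}.
\]
\end{theorem}

\begin{proof}
For $y=x_j$ write $\mL_y=\mL_j$ and $\varrho_y=|\mL_yw(y)|$.

\emph{Step 1: thinning.} Take a maximal $4\ell$-separated subset of $\T$. The balls of radius $2\ell$ around its points are disjoint. By comparing volumes, each contains at least $(\ell/h)^d$ points of $X$. Keep from each ball one point with the smallest $\varrho_y$. The resulting set $Y$ has fill distance at most $6\ell=\eta R$. Since $p\ge2$,
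\begin{equation}\label{thin}
\Big(\sum_{y\in Y}\varrho_y^p\Big)^{1/p}\le(h/\ell)^{d/2}\Big(\sum_{y\in X}\varrho_y^2\Big)^{1/2}.
\end{equation}

\emph{Step 2: a barrier.} Fix $L$ with $e^{2/L}-1\le\eta/2$. Put
\[
g_i=E(w,B_i)+\max_{y\in Y\cap B_i}\varrho_y,\qquad g=\sum_ig_i\chi_i ,
\]
where $0\le\chi_i\le1$ is smooth, equals one on $B(z_i,(L+2)R)$, and is supported in the doubled ball. By bounded overlap and \eqref{thin}, $\|g\|_{L^p}$ is bounded by the right-hand side of the theorem.

Let $\Psi$ solve \eqref{barrier}. Evaluating \eqref{barrier} at a minimum of $\Psi$ shows that $\Psi\ge0$. We claim that
\begin{equation}\label{supbar}
\max\Psi\le C\|g\|_{L^p(\T)}.
\end{equation}
Regard $\Psi$ as a periodic function on $\R^d$, with a maximum at $x_*$. At each point, \eqref{barrier} reads $\Lambda^{-1}\Psi+b\cdot\nabla\Psi-A:D^2\Psi=g$ with $|b|\le\Lambda$ and $\frac12I\le A\le2\Lambda I$. For $R_0=R_0(d,\Lambda)$ large, all these operators are nonnegative on $\frac12+|x-x_*|^2/2R_0^2$ in $B(x_*,R_0)$. Proposition~\ref{prop:pde}(b) thus applies to
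\[
U=\Psi-\Psi(x_*)\big(\tfrac12+|x-x_*|^2/2R_0^2\big),
\]
which is nonpositive on the boundary of that ball and equals $\Psi(x_*)/2$ at $x_*$. This proves \eqref{supbar}.

\emph{Step 3: mollification.} Since $\Psi\ge0$, equation \eqref{barrier} gives $\mL\Psi\ge g+\frac12|D^2\Psi|$ for every $\mL\in\mA$. Let $G$ be the probability density on $\R^d$ proportional to $e^{-|x|/(LR)}$. Put $\psi=G*\Psi$ and $\Sigma=G*|D^2\Psi|$. Then
\begin{equation}\label{super}
\mL\psi\ge G*g+\tfrac12\Sigma\qquad\text{for all }\mL\in\mA .
\end{equation}
If $|x-y|\le2R$, then $|G(x-\cdot)-G(y-\cdot)|\le\frac\eta2G(y-\cdot)$, and so $|D^2\psi(x)-D^2\psi(y)|\le\frac\eta2\Sigma(y)$. For every closed ball $B$ of radius $R$ it follows that
\begin{equation}\label{osc}
E(\psi,B)\le\tfrac\eta2\Sigma(y)\qquad\text{for all }y\in B .
\end{equation}
Also $G*g\ge\kappa_0g_i$ on $B_i$, where $\kappa_0=\int_{B(0,LR)}G$ depends only on $d$.

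\emph{Step 4: comparison.} Let $\kappa=1/(\eta\kappa_0)$, and suppose that $z=w-\kappa\psi$ has a positive maximum at $x_0$. Let $B\subset B_i$ be the closed ball of radius $R$ around $x_0$, and let $y\in Y\cap B$ satisfy \eqref{local}. With $m=\sup_B|D^2z|$, Taylor's formula gives $z(y)>-R^2m/2$ and $|\nabla z(y)|\le Rm$. Choose $\ell_0$ so small that $2\Lambda R\le\eta$. By \eqref{local} and \eqref{osc},
\[
\mL_yz(y)>-2\Lambda Rm+\eta m-\eta^{-1}E(z,B)\ge-\eta^{-1}E(w,B)-\tfrac\kappa2\Sigma(y).
\]
On the other hand, \eqref{super} gives $\mL_yz(y)\le\varrho_y-\eta^{-1}g_i-\frac\kappa2\Sigma(y)$. Hence $g_i<E(w,B)+\eta\varrho_y\le g_i$, a contradiction. Thus $w\le\kappa\psi\le\kappa\max\Psi$. Apply the same argument to $-w$ and use \eqref{supbar}.
\end{proof}

Take $\ell=\ell(\beta,h)$. By \eqref{ell}, $\beta(h/\ell)^{d/2}\le\ell^{\nu-2}$. So \eqref{mvt} and Theorem~\ref{thm:abp} show that, for small $h$ and any $t\ge0$,
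\begin{equation}\label{stab}
|r(u)|\le\beta t\quad\Longrightarrow\quad\|u-u^\dagger\|_\infty\le C\,\mE_R(u-u^\dagger)+C\ell^{\nu-1+\epsilon_0}\,t .
\end{equation}
The seminorm is controlled by the following lemma, proved in Appendix~\ref{app:approx}.

\begin{lemma}\label{lem:E}
We have $\mE_R(w)\le CR^{\nu-1+\epsilon_0}\|w\|_\mH$ for $w\in\mH$, and $\EE_\mu\mE_R\le CR^{\nu-2}$.
\end{lemma}

\subsection{Modes and the Gauss--Newton Approximation}

The Gauss--Newton approximation $\widetilde\mu_0$ is the Gaussian measure obtained by conditioning $\mu$ on the linearized constraints $r'(u_0)(u-u_0)=0$; compare \cite[Sec.~4.2]{CHOS}. In the rest of this section, constants may depend on $\mu$, $\Lambda$, $\|u^\dagger\|_\mH$ and the constants in Assumption~\ref{ass:X}, but not on $\beta$ or $X$.

\begin{theorem}\label{thm:mode}
Let Assumption~\ref{ass:F} hold. For every $X$ with sufficiently small $h$, every $\beta\in[0,1]$ and every choice of modes,
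\[
\|u_\beta-u^\dagger\|_\infty\le C\ell(\beta,h)^{\nu-1+\epsilon_0},\qquad\int\|u-u^\dagger\|_\infty\,\widetilde\mu_0(\dd u)\le Ch^{\nu-2}.
\]
\end{theorem}

\begin{proof}
Comparison with $u^\dagger$ gives $\|u_\beta\|_\mH\le\|u^\dagger\|_\mH$ and $|r(u_\beta)|\le\beta\|u^\dagger\|_\mH$. The first bound follows from \eqref{stab} and Lemma~\ref{lem:E}.

Under $\widetilde\mu_0$ we have $\mL_j(u-u_0)(x_j)=0$ for all $j$, with $\mL_j\in\mA$. Theorem~\ref{thm:abp} with $\ell=h$ gives $\|u-u_0\|_\infty\le C\mE_R(u-u_0)$. The mean of $\widetilde\mu_0$ is the element of least norm that satisfies the linearized constraints, so its norm is at most $\|u_0\|_\mH$. The covariance of $\widetilde\mu_0$ is at most $\mK$. The second bound now follows from \eqref{borell}, Lemma~\ref{lem:E} and the first bound.
\end{proof}

\subsection{Consistency Above the Threshold}

\begin{theorem}\label{thm:pos}
Let Assumptions~\ref{ass:F} and~\ref{ass:X} hold. For sufficiently small $h$ and all $\beta\in[0,1]$, with $\ell=\ell(\beta,h)$,
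\[
\mu_\beta\Big(\|u-u^\dagger\|_\infty\le C\ell^{\,\nu-1-\gamma/2+\epsilon_0}\sqrt{\log(1/\ell)}\Big)\ge1-\exp(-\ell^{-\gamma}).
\]
In particular $\mu_\beta$ is consistent, uniformly in $\beta$, if $\nu>1+\gamma/2$, or if $\nu=1+\gamma/2$ and $d\ge3$.
\end{theorem}

\begin{proof}
We use Lemma~\ref{lem:evid} with $v=u^\dagger$. Then $|r_j(v+\xi)|\le C|\phi_j(\xi)|$ and $J_j\le d\Lambda$.

If $\beta\le h^{\nu-2}$, then $\ell=h$. The second pair in that lemma gives
\[
-\log Z_\beta(\mX)\le Cn\log(2/\sigma)\le C\ell^{-\gamma}\log(1/\ell).
\]
If $\beta>h^{\nu-2}$, then $\beta>\sigma$. The first pair, with $t^{2s-4}=\beta^2/n$, gives $-\log Z_\beta(\mX)\le Ct^{-d}$. Since $\beta\le1$ and $\gamma\ge d$,
\[
C_0t^{2s-4}\ge\beta^2h^\gamma\ge(\beta^2h^d)^{\gamma/d}=\ell^{(2s-4)\gamma/d},
\]
and so $t^{-d}\le C\ell^{-\gamma}$.

In both cases Lemma~\ref{lem:loc} applies with $N=C\ell^{-\gamma}\log(1/\ell)$ and $\mN=\mE_R$. By Lemma~\ref{lem:E} and \eqref{stab}, with probability at least $1-e^{-N}$,
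\[
\|u-u^\dagger\|_\infty\le C\ell^{\nu-2}+C\ell^{\nu-1+\epsilon_0}\sqrt N .
\]
The second term dominates because $1+\epsilon_0=d/p\le\gamma/2$.
\end{proof}

\section{Inconsistency of Posterior and Conditional Measures}\label{sec:neg}

We return to the Bellman equation \eqref{bellman}. If it has a smooth solution, it satisfies Assumption~\ref{ass:F}, and Theorem~\ref{thm:mode} applies to it.

\subsection{Inconsistency Below the Threshold}

\begin{theorem}\label{thm:neg}
Let $\gamma\ge d$ and $2<\nu<1+\gamma/2$. Let $X'$ run through a quasi-uniform sequence, and let $q$ be its separation. There is $K_0$, depending only on $\mu$, $\gamma$ and the quasi-uniformity constant, with the following property. For every $K\ge K_0$ and every $\tau$ as in Section~\ref{ssec:ex}, there are smooth functions $c>0$ and $f$, and a number $\delta>0$, such that \eqref{bellman} has a smooth solution $u^\dagger$ and the following holds for all small $q$.
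\begin{enumerate}
\item[(a)] If $\gamma=d$, take $X=X'$. Then for every $\beta\in[0,1]$,
\[
\mu_\beta\Big(\int_\T(u-u^\dagger)\ge\delta\Big)\ge1-2\exp\big(-\ell(\beta,q)^{-d}\big).
\]
\item[(b)] If $\gamma>d$, take $X=X'\setminus B(0,q^{d/\gamma})$. These sets satisfy Assumption~\ref{ass:X} with exponent $\gamma$, and
\[
\mu_0\big(\|u-u^\dagger\|_{L^1}\ge\delta\big)\ge1-2\exp(-q^{-d}).
\]
\end{enumerate}
\end{theorem}

Together with Theorem~\ref{thm:pos} this gives the characterization announced in the introduction. For $d=2$, note that $\nu>2=1+d/2$.

\begin{corollary}\label{cor:sharp}
Fix a quasi-uniform sequence of sets and any sequence of values $\beta\in[0,1]$. The measures $\mu_\beta$ are consistent for every equation satisfying Assumption~\ref{ass:F} if and only if $\nu\ge1+d/2$.

If $d\ge3$ and $\gamma\ge d$, the conditionals $\mu_0$ are consistent for all equations and sets satisfying Assumptions~\ref{ass:F} and~\ref{ass:X} if and only if $\nu\ge1+\gamma/2$.
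\end{corollary}

The equation in Theorem~\ref{thm:neg} comes from the next proposition, proved in Appendix~\ref{app:defect}. Its true solution has a large slope $J$ on a fixed annulus. Its defective solution has the least possible slope, $J=d$, outside a small ball. Let $\Omega=\{1/8\le|x|\le1/4\}$ and recall $\alpha$ from \eqref{alpha}.

\begin{proposition}\label{prop:defect}
For every $K\ge8d$ and every $\tau$, there are $c,f,u^\dagger\in C^\infty(\T)$ with $0<c\le1$, and $v\in C^\infty(\T\setminus\{0\})$, such that:
\begin{enumerate}
\item[(i)] $u^\dagger$ solves \eqref{bellman} on $\T$, and $J(D^2u^\dagger)\ge K$ on $\Omega$;
\item[(ii)] $v$ solves \eqref{bellman} on $\T\setminus\{0\}$ and is constant on $\{|x|\ge1/K\}$;
\item[(iii)] near the origin, $v=v_0+|x|^\alpha v_1$ with $v_0$ and $v_1$ smooth.
\end{enumerate}
\end{proposition}

We also use positive quadrature at scattered points, an idea from \cite{MNW}. A proof is included in Appendix~\ref{app:approx}.

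\begin{lemma}\label{lem:quad}
For quasi-uniform $X'$ there are weights $a_j\in[q^d/C,Cq^d]$ such that
\[
\Big|\sum_{x_j\in X'}a_jg(x_j)-\int_\T g\Big|\le Cq^{s-2}\|g\|_{H^{s-2}}\qquad\text{for all }g\in H^{s-2}(\T).
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:neg}}

Constants $C$ depend only on $\mu$, $\gamma$ and the quasi-uniformity constant. Constants $C_K$ may also depend on $K$ and $\tau$. The required smallness of $q$ may depend on all of these, but not on $\beta$. Take $K_0\ge8d$ so large that
\begin{equation}\label{cheap}
2(\nu-\alpha)<\gamma
\end{equation}
for $K\ge K_0$, and take $c,f,u^\dagger,v$ from Proposition~\ref{prop:defect}.

In case (b), the set $X$ has fill distance at most $Cq^{d/\gamma}$, separation at least $q$, and at most $Cq^{-d}$ points. This verifies Assumption~\ref{ass:X}.

In both cases we apply Section~\ref{sec:meas} with the separation $q$ of $X'$. By Proposition~\ref{prop:limit} it suffices to treat $0<\beta\le1$ in case (a) and $0<\beta\le\sigma$ in case (b). Put $\ell=\ell(\beta,q)$ and $N=\ell^{-d}$. Then
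\begin{equation}\label{scale}
\bar\beta^2q^d=\ell^{2s-4},\qquad\text{and}\qquad \ell=q,\quad n\le CN\quad\text{if }\beta\le\sigma .
\end{equation}

\paragraph{Step 1: the defect makes the evidence large.}
We show that
\begin{equation}\label{lower}
Z_\beta(\mX)\ge e^{-CN}
\end{equation}
with $C$ independent of $K$. Let $\chi\in C_c^\infty(B(0,1))$ equal one near the origin. For small $a$ define the smooth function
\[
v^a=v-\chi(x/a)|x|^\alpha v_1 .
\]
The difference $v^a-v^{2a}$ equals $a^\alpha\Xi(x/a)v_1$ for a fixed $\Xi\in C_c^\infty(\R^d)$, so its $\mH$-norm is at most $C_Ka^{\alpha-\nu}$. Summing over dyadic scales gives $\|v^a\|_\mH\le C_Ka^{\alpha-\nu}$. Choose $a=\ell^{d/\gamma}$. By \eqref{cheap},
\[
\|v^a\|_\mH^2\le C_KN^{2(\nu-\alpha)/\gamma}=o(N).
\]
The residual $r_j(v^a)$ vanishes unless $|x_j|<a$. In case (b) there are no such points. In case (a) there are at most $C(\ell/q)^d$, and each has $|r_j(v^a)|\le C_K\ell^{\alpha-2}$. In that case \eqref{scale} and \eqref{cheap} give
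\[
\bar\beta^{-2}|r(v^a)|^2\le C_K\ell^{-2(\nu-\alpha)}=o(N).
\]

Apply Lemma~\ref{lem:evid} to $v^a$, using the first pair with $t=\ell$. There are at most $CK^{-d}q^{-d}$ points with $|x_j|\le1/K$. Since $P$ is $CK$-Lipschitz and $c\le1$, these points satisfy
\[
\EE\,r_j(v^a+\xi)^2\le2r_j(v^a)^2+CK^2\ell^{2\nu-4},\qquad J_j\le dK .
\]
Near each of the other points $v^a$ is constant and solves the equation, so $r_j(v^a+\xi)=c(x_j)\xi(x_j)-P(D^2\xi(x_j))$. As $P(M)=\tr M$ for $|M|\le1$, we get
\[
|r_j(v^a+\xi)|\le C|\phi_j(\xi)|+CK|\phi_j(\xi)|^2 .
\]
Hence $\EE\,r_j(v^a+\xi)^2\le C\ell^{2\nu-4}$ for small $q$. Moreover $J_j(v^a+\xi)=d$ whenever $|D^2\xi(x_j)|+|r_j(v^a+\xi)|+\sigma\le1$. The probability of this event tends to one uniformly in $j$, so $\EE\log J_j(v^a+\xi)\le C$ for small $q$.

Now insert these bounds into \eqref{evid}. Since $K^{2-d}\le1$ and $\bar\beta^{-2}q^{-d}\ell^{2\nu-4}=N$, we obtain \eqref{lower}.

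\paragraph{Step 2: large slopes are unlikely.}
Let $Y$ be a maximal subset of $X$ with mutual distances at least $2\ell$. If $\beta\le\sigma$, then $Y=X$. Let $Y'=\{y\in Y\mid1/7\le|y|\le1/5\}$. For $y\in Y'$ define the \emph{cluster} $X_y=X\cap B(y,\ell/2)\subset\Omega$. By quasi-uniformity,
\begin{equation}\label{counts}
N/C\le|Y'|\le CN,\qquad|X_y|\ge(\ell/q)^d/C .
\end{equation}
Call $x_j$ \emph{stiff} for $u$ if $J(D^2u(x_j))\ge K/2$. Call a cluster stiff if at least half of its points are. Let $\mS$ be the set of $u$ for which at least half of the clusters are stiff. We claim that, for $K_0$ large,
\begin{equation}\label{nostiff}
\mu_\beta(\mS)\le e^{-N}.
\end{equation}

Write $u=w+S\zeta$, using Lemma~\ref{lem:split} for the set $Y$ and the radius $\ell$, and fix $w$. For $x_j\in X_y$, the vector $\phi_j(u)$ depends only on $\zeta_y$, and $D^2u(x_j)=D^2w(x_j)+\theta\ell^{\nu-2}\zeta_yI$. The function $\lambda\mapsto J(M+\lambda I)$ is continuous and nondecreasing, with limits $d<K/2$ and $dK$. So $X_y$ is stiff exactly when $\zeta_y$ lies in a half-line $[\zeta^\circ,\infty)$, and some $n_y\ge|X_y|/2$ of its points are stiff on that whole half-line. For these points,
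\[
-\frac{\partial r_j}{\partial\zeta_y}=\theta\ell^{\nu-2}\Big(J(D^2u(x_j))-\tfrac12c(x_j)|x_j-y|^2\Big)\ge\tfrac14\theta K\ell^{\nu-2}\qquad(\zeta_y\ge\zeta^\circ).
\]
H\"older's inequality over these $n_y$ points, followed by \eqref{counts} and \eqref{scale}, gives
\begin{equation}\label{cluster}
\int_{\zeta^\circ}^\infty\prod_{x_j\in X_y}e^{-r_j^2/2\beta^2}\,\dd\zeta_y\le\frac{C\beta}{K\sqrt{n_y}\,\ell^{\nu-2}}\le\frac CK\cdot\frac{\beta}{\bar\beta}.
\end{equation}

Fix a collection of at least $|Y'|/2$ clusters. We bound the $Z_\beta$-measure of the event that all of them are stiff by integrating first in $\zeta$. If $\beta>\sigma$, we use \eqref{cluster} on these clusters and bound all other likelihood factors by one. If $\beta\le\sigma$, the clusters are single points and each point carries a factor $\sigma/\beta$. We then use \eqref{cluster} on the chosen clusters and \eqref{onesite} at the other points. A union bound over collections gives, for $K\ge C$,
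\[
Z_\beta(\mS)\le2^{|Y'|}C^N(C/K)^{|Y'|/2}\le\exp\big(CN-C^{-1}N\log K\big).
\]
Dividing by \eqref{lower} proves \eqref{nostiff}. This fixes $K_0$.

\paragraph{Step 3: small slopes force a macroscopic error.}
Let $A^\dagger=\tau'(D^2u^\dagger)$, and let $\mL^\dagger=c-A^\dagger:D^2$ be the linearization at $u^\dagger$. Then
\begin{equation}\label{bregman}
\mL^\dagger(u-u^\dagger)(x_j)=r_j(u)+D_j(D^2u(x_j)),
\end{equation}
where, by convexity of $P$,
\[
D_j(M)=P(M)-P(D^2u^\dagger(x_j))-A^\dagger(x_j):\big(M-D^2u^\dagger(x_j)\big)\ge0 .
\]
Suppose $x_j\in\Omega$ and $J(M)<K/2$. The nonnegative function $\lambda\mapsto D_j(M+\lambda I)$ has derivative $J(M)-\tr A^\dagger(x_j)\le-K/2$ at zero. Its second derivative is at most $d\|\tau''\|_\infty$. Therefore $D_j(M)\ge K^2/(8d\|\tau''\|_\infty)$. If $u\notin\mS$, then by \eqref{counts} this applies to $M=D^2u(x_j)$ for at least $q^{-d}/C$ indices $j$.

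Let $\omega\ge0$ be a fixed smooth function that is positive on $\Omega$ and, in case (b), vanishes near the origin. With the weights of Lemma~\ref{lem:quad}, there is $\delta_1>0$, independent of $q$ and $\beta$, such that
\begin{equation}\label{gap}
\sum_ja_j\omega(x_j)D_j(D^2u(x_j))\ge2\delta_1\qquad\text{for all }u\notin\mS .
\end{equation}
Here sums over $X$ and $X'$ agree. The linear functional
\[
\Theta(u)=\sum_ja_j(\omega\mL^\dagger u)(x_j)-\int_\T\omega\mL^\dagger u
\]
is continuous on $\mX$. By Lemma~\ref{lem:quad} it satisfies $|\Theta|\le C_Kq^{s-2}\|\cdot\|_\mH$, and hence $\EE_\mu|\Theta|\le C_Kq^{s-2}$. By \eqref{lower}, Lemma~\ref{lem:loc} and \eqref{scale}, with probability at least $1-e^{-N}$,
\[
|\Theta(u-u^\dagger)|+\Big|\sum_ja_j\omega(x_j)r_j(u)\Big|\le C_K\big(q^{s-2}+q^{d/2}\beta\big)\sqrt N\le C_K\ell^{\nu-2}.
\]
Combine this with \eqref{nostiff}, \eqref{bregman} and \eqref{gap}, and integrate by parts. For small $q$ we obtain
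\begin{equation}\label{final}
\mu_\beta\Big(\int_\T(u-u^\dagger)\,(\mL^\dagger)^*\omega\ \ge\ \delta_1\Big)\ge1-2e^{-N}.
\end{equation}
Case (b) follows with $\delta=\delta_1/\|(\mL^\dagger)^*\omega\|_\infty$.

In case (a) we choose $\omega$ to solve $(\mL^\dagger)^*\omega=1$. The elliptic operator $\mL^\dagger$ has index zero and is injective by the maximum principle, so a smooth solution exists. For smooth $g\ge0$ we have $\int\omega g=\int(\mL^\dagger)^{-1}g\ge0$, so $\omega\ge0$. At a zero of $\omega$ we would have $(\mL^\dagger)^*\omega=-A^\dagger:D^2\omega\le0$. Thus $\omega>0$ everywhere, and \eqref{final} proves (a) with $\delta=\delta_1$. \qed

\subsection{Consequences for Gaussian Approximation and Adaptive Collocation}

\begin{remark}\label{rem:conj}
The conjecture of \cite{CHOS} concerns the finite-dimensional law of the observed functionals. It already fails for the values $u(x_j)$. In case (a) we have $\int(\omega\mL^\dagger u-u)=0$. So Step 3 also applies with $\Theta(u)=\sum_ja_j(\omega\mL^\dagger u-u)(x_j)$, and shows that
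\[
\sum_ja_j(u-u^\dagger)(x_j)\ge\delta
\]
with $\mu_\beta$-probability tending to one. By Theorem~\ref{thm:mode}, any Gaussian centered at a mode gives this event probability at most $1/2$ for small $q$. Whatever its covariance, such a Gaussian is at total variation distance at least $1/2-o(1)$ from the law of $(u(x_j))_j$, uniformly in $\beta\in[0,1]$.
\end{remark}

\begin{remark}\label{rem:more}
Adding correct constraints can destroy consistency. Let $\nu\ge1+d/2$, and let $X$ be as in Theorem~\ref{thm:neg}(b). A maximal $h$-separated subset of $X$ is quasi-uniform, so conditioning on that subset is consistent by Theorem~\ref{thm:pos}. Conditioning on all of $X$ is not. For $d=2$ and $\nu=7/2$, the values used in the elliptic experiments of \cite{CHOS}, this can happen for any $\gamma>5$.

A defect also need not be visible in the mean-square residual. For $d\ge3$ the residual of $v^a$ has $L^2$ norm at most $C_Ka^{\alpha-2+d/2}\to0$, while $v^a\to v\ne u^\dagger$ uniformly.
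\end{remark}

\section{Conclusions}\label{sec:conc}

For uniformly elliptic equations, convergence of the mode and of the Gauss--Newton approximation is governed by the fill distance alone. Convergence of the exact Bayesian solver also depends on the number of constraints. They reweight the prior by factors exponential in $n$, while a point defect hidden between them has a prior cost of about $\exp(-h^{-2(\nu-1)})$. The balance $n\approx h^{-2(\nu-1)}$ is the boundary of consistency. On quasi-uniform points it reads $\nu=1+d/2$, so every fixed Mat\'ern regularity is insufficient in high enough dimension. Below the threshold, a discrepancy between exact sampling and a Gaussian approximation can be the fault of the exact posterior.

Our results concern periodic equations with globally Lipschitz $F$. The counterexample is fully nonlinear and needs a large ellipticity ratio, which we have not estimated. It does not contradict the semilinear experiments of \cite{CHOS}. We have not identified the limit of the inconsistent posteriors, and the endpoint $\nu=1+\gamma/2$ remains open for non-uniform points in two dimensions.

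\appendix

\section{Proof of Proposition~\ref{prop:defect}}\label{app:defect}

We construct $u^\dagger$ and $v$ first, and then read off $c$ and $f$. Put $\rho=1/K$. Let $\chi\in C_c^\infty(B(0,\rho/2))$ equal one near the origin. Write $\tau(t)=Kt-k_0$ for $t\ge2$. By convexity, $\tau(t)\ge\max\{t,Kt-k_0\}$ for all $t$.

\paragraph{The smooth solution.}
Let $U(x)=-\sum_{m\in\Z^d}e^{-\lambda|x-m|^2}$, with Euclidean distances in the sum. Then
\[
D^2U=\sum_me^{-\lambda|x-m|^2}\big(2\lambda I-4\lambda^2(x-m)\otimes(x-m)\big).
\]
If $\lambda>2Kd/\rho^2$, then $A:D^2U<0$ on $\T\setminus B(0,\rho/2)$ for all $I\le A\le KI$. If $x\in\Omega$ and $e\perp x$ is a unit vector, then
\[
e\cdot D^2U(x)e\ge2\lambda e^{-\lambda/16}-4\lambda^2\sum_{m\ne0}|x-m|^2e^{-\lambda|x-m|^2}.
\]
This is positive for large $\lambda$, because $|x-m|\ge3/4$ for $m\neq0$. Fix such a $\lambda$ and put $u^\dagger=\kappa_1(1-\chi)U$. For large $\kappa_1$, the matrix $D^2u^\dagger$ has an eigenvalue at least $2$ on $\Omega$, so $J(D^2u^\dagger)\ge K$ there. Since $P(0)=0$, we can always write $P(M)=A:M$ with $I\le A\le KI$. Thus
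\begin{equation}\label{neg}
P(D^2u^\dagger)<0\ \text{ on }\{|x|\ge\rho/2\},\qquad u^\dagger=0\ \text{ near the origin}.
\end{equation}

\paragraph{A radial cusp.}
For a function $V$ of $t=|x|$, put $\mD V=KV''+(d-1)V'/t$. The eigenvalues of $D^2V$ are $V''$ and $V'/t$, the latter with multiplicity $d-1$. Hence
\begin{equation}\label{radial}
P(D^2V)\ge\max\{\Delta V,\ \mD V-k_0\},\qquad P(D^2V)=\mD V-k_0\ \text{ if }V''\ge2\text{ and }V'\le0 .
\end{equation}
By \eqref{alpha}, $\mD t^m=Km(m-\alpha)t^{m-2}$ for real $m$. So
\[
W_0=-t^\alpha+\frac{t^2}{2K(2-\alpha)}
\]
satisfies $\mD W_0=1$. Also $W_0'<0$ on $(0,1]$, and $W_0''\to\infty$ as $t\to0$.

Let $\vartheta$ be smooth and nonincreasing. We require it to equal one on $[0,\rho/2]$, to equal $e^{-1/(\rho-t)}$ just below $\rho$, and to vanish for $t\ge\rho$. Define $V$ by $V'=\vartheta W_0'$ and $V=W_0$ on $(0,\rho/2]$. It is constant for $t\ge\rho$, so it defines a function on $\T$. We have
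\[
\mD V=\vartheta+K\vartheta'W_0'\ge\vartheta,\qquad\Delta V=\vartheta\Delta W_0+\vartheta'W_0' .
\]
As $t\uparrow\rho$ we have $|\vartheta'|/\vartheta\to\infty$. So there is $\rho_1\in(\rho/2,\rho)$ with $\Delta V\ge0$ for $t\ge\rho_1$. For $\kappa>0$ consider
\[
\Gamma_0=P(\kappa D^2V)-P(D^2u^\dagger).
\]
By \eqref{neg} and \eqref{radial}, $\Gamma_0>0$ on $\{|x|\ge\rho_1\}$. On $\{0<|x|\le\rho_1\}$ we have $\Gamma_0\ge\kappa\vartheta(\rho_1)-k_0-\max P(D^2u^\dagger)$. Fix $\kappa>k_0$ so large that this is positive. Near the origin, $\Gamma_0=\kappa-k_0$. Thus $\Gamma_0$ lies between two positive constants on $\T\setminus\{0\}$.

\paragraph{The coefficients.}
Define $\mathcal It^m=t^{m+2}/\big(K(m+2)(m+2-\alpha)\big)$, so that $\mD\mathcal It^m=t^m$. For $\epsilon>0$ let $W_\epsilon=\sum_{i\ge0}\epsilon^i\mathcal I^iW_0$. This series has the form $w_0(t^2)+t^\alpha w_1(t^2)$ with $w_0$ and $w_1$ entire. It satisfies $\mD W_\epsilon=1+\epsilon W_\epsilon$, and $W_\epsilon-W_0\to0$ in $C^2(B(0,1))$ as $\epsilon\to0$. Put
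\[
v=\kappa V+\kappa\chi\,(W_\epsilon-W_0)+\frac{\kappa-k_0}{\epsilon},\qquad\Gamma=P(D^2v)-P(D^2u^\dagger),\qquad c=\frac{\Gamma}{v-u^\dagger}.
\]
As $\epsilon\to0$, $\Gamma\to\Gamma_0$ uniformly because $P$ is Lipschitz, and $v-u^\dagger\to+\infty$ uniformly. Fix $\epsilon$ so small that $0<c\le1$ on $\T\setminus\{0\}$. Near the origin, \eqref{neg} and \eqref{radial} give
\[
\Gamma=\kappa(1+\epsilon W_\epsilon)-k_0=\epsilon v .
\]
So $c=\epsilon$ there, and $c$ extends smoothly to $\T$. Set $f=cu^\dagger-P(D^2u^\dagger)$. By the definition of $c$, we also have $cv-P(D^2v)=f$ on $\T\setminus\{0\}$. Properties (i)--(iii) follow. \qed

\section{Proofs of the Approximation Lemmas}\label{app:approx}

\begin{proof}[Proof of Lemma~\ref{lem:E}]
Let $B$ be the unit ball, and let $\Pi$ be the $L^2(B)$-projection onto polynomials of degree at most $\lceil s\rceil$. Define the linear map
\[
\Xi_iw=(2R)^{-\nu}D^2(I-\Pi)\big[w(z_i+2R\,\cdot)\big].
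\]
Then $E(w,B_i)\le(2R)^{\nu-2}\sup_B|\Xi_iw|$. Fix $0<\kappa<\min\{1,\nu-2\}$. Sobolev embedding, the Bramble--Hilbert lemma of real order \cite{DS}, and scaling give
\[
\|\Xi_iw\|_{C^\kappa(B)}\le C|w|_{H^s(B_i)},
\]
where the right side is the Sobolev--Slobodeckij seminorm of order $s$. By bounded overlap, $\sum_i|w|_{H^s(B_i)}^2\le C\|w\|_\mH^2$. As $p\ge2$, it follows that $\mE_R(w)\le CR^{\nu-2+d/p}\|w\|_\mH$. This is the first bound.

Now let $w\sim\mu$. The variance of a linear functional of $w$ is its squared norm in $\mH^*$. So the Gaussian field $\Xi_iw$ has variances at most $C$, and its increments have variances at most $C|x-x'|^{2\kappa}$. Kolmogorov's continuity criterion gives $\EE\sup_B|\Xi_iw|^p\le C$. There are at most $CR^{-d}$ balls, so $\EE_\mu\mE_R^p\le CR^{p(\nu-2)}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:quad}]
Let $h\le Cq$ be the fill distance of $X'$, and let $V_j$ be its Voronoi cells. Their volumes are comparable to $q^d$. Let $T$ be a trigonometric polynomial with frequencies $|k|\le\kappa/h$. It is reproduced by convolution with a fixed Schwartz function rescaled to length $h/\kappa$. Hence
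\[
\sum_j\int_{V_j}|T-T(x_j)|\le C\kappa\|T\|_{L^1}.
\]
Choose $\kappa$ with $C\kappa\le1/3$. Then $\|T\|_{L^1}\le\frac32\sum_j|V_j||T(x_j)|$, and so
\[
\Big|\int_\T T-\sum_j|V_j|T(x_j)\Big|\le\tfrac12\sum_j|V_j||T(x_j)| .
\]
By the Hahn--Banach theorem there are weights $a_j\in[\frac12|V_j|,\frac32|V_j|]$ that integrate every such $T$ exactly.

Given $g$, let $\tilde g$ be its part with frequencies $|k|>\kappa/h$. The quadrature error for $g$ is $\sum_ja_j\tilde g(x_j)$. Since $s-2>d/2$, the scaled Sobolev inequality on the disjoint balls $B(x_j,q)$ bounds this by
\[
C\Big(q^d\sum_j\tilde g(x_j)^2\Big)^{1/2}\le C\big(\|\tilde g\|_{L^2}+q^{s-2}\|\tilde g\|_{H^{s-2}}\big)\le Cq^{s-2}\|g\|_{H^{s-2}}.\qedhere
\]
\end{proof}

\end{document}
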